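\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sg}{\mathsf g}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}}

\begin{document}

\title{Echo state analysis of rotationally invariant recurrent networks\\ -- the sharp gain threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

We study when a large recurrent network forgets its initial state. The connectivity is $W=OAO^T$, where $A$ is an \emph{arbitrary} $N\times N$ matrix of bounded norm and $O$ is a uniformly random rotation. The initial state and the input sequence may depend on $W$. The classical sufficient condition involves the operator norm of $W$, while practice relies on the spectral radius. We show that the correct gain is $\gamma=\max(\rho,\kappa)$, where $\rho$ is the asymptotic spectral radius and $\kappa$ is the norm of $A$ on the Krylov space of a random vector. All networks with a bounded $L$-Lipschitz nonlinearity forget if $L\gamma<1$, and some do not if $L\gamma>1$. For echo state networks with $\tanh$-type activations, $\gamma<1$ gives the exact echo state property, with a dimension-free exponential rate and up to $cN$ input channels. We prove that $\gamma=\rho$ for Gaussian couplings with any reciprocal correlation and for bi-invariant matrices with any bounded singular values, so the spectral radius rule holds for these ensembles. In contrast, $\gamma$ can be arbitrarily large when $\rho=0$. The main tool is a Gordon-type theorem for a random rotation acting on several vectors at once, which needs no convexity.

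\medskip\noindent{\bf Index Terms: Recurrent neural networks; Echo state property; Invariant ensembles; Random duality.}

\section{Introduction}

A recurrent network can serve as a filter only if its state is determined by past inputs and not by the way it was started. Reservoir computing \cite{Jae01} asks this of an untrained random network, and deep equilibrium models \cite{BKK19} need it for constant inputs. The usual design rule keeps the spectral radius of the connectivity matrix below one. The usual theorem requires the operator norm to be below one, which for random matrices is more restrictive by a constant factor. We determine the sharp condition for matrices that have an arbitrary structure but a generic orientation relative to the neurons. We first fix the model.

\subsection{Recurrent networks -- mathematical basics}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a vector or matrix with $N$ rows, $\|X\|_N=\|X\|_F/\sqrt N$. The unit ball of $\mR^m$ is $\mathbb B^m$.

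\medskip\noindent\textbf{\emph{Architecture:}} An \emph{echo state network} with leak rate $\alpha\in(0,1]$ evolves by
\begin{equation}\label{eq:esn}
x_{t+1}=(1-\alpha)x_t+\alpha\,\phi(Wx_t+W_{\rm in}u_t+b),\qquad x_t\in[-1,1]^N,\quad u_t\in\mathbb B^m,
\end{equation}
where $\phi$ acts entrywise. We also consider \emph{general networks}, with a fixed number $p$ of channels per neuron and a nonlinearity that need not act entrywise:
\begin{equation}\label{eq:gen}
X_{t+1}=F(WX_t,u_t),\qquad X_t\in\mR^{N\times p},\quad \|X_0\|_N\le R,\quad u_t\in\mathbb B^m .
\end{equation}

\noindent\textbf{\emph{Echo states:}} A network has the \emph{echo state property} if every left-infinite input sequence is compatible with exactly one state sequence \cite{Jae01}. For (\ref{eq:esn}) we will prove more: any two trajectories with the same input satisfy
\begin{equation}\label{eq:esp}
\|x_t-x_t'\|\le C\bar\mu^{\,t}\|x_0-x_0'\|\qquad\text{for all }t\ge0,
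\end{equation}
with $C$ and $\bar\mu<1$ independent of $N$. For a constant input, (\ref{eq:esp}) gives a unique equilibrium that attracts all states.

A sequence of general networks \emph{forgets} if for every $\epsilon>0$ there is a $T$ such that, with probability tending to one as $N\to\infty$,
\begin{equation}\label{eq:forget}
\|X_t-X_t'\|_N\le\epsilon\quad\text{for all $t\ge T$ and all pairs of trajectories with the same input.}
\end{equation}

\subsection{Technical assumptions}

\noindent\textbf{\emph{Connectivity assumptions:}} \textbf{\emph{(i)}} $W=OAO^T$, where $O$ is Haar distributed on $SO(N)$. \textbf{\emph{(ii)}} $A=A_N$ is a deterministic sequence of real matrices, and $\|A_N\|\le\Lambda$ for a constant $\Lambda\ge1$ and all large $N$. We do not assume that $A$ is normal or that it has a limiting spectrum. Ensembles whose law is invariant under orthogonal conjugation reduce to this model by conditioning.

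\medskip\noindent\textbf{\emph{Activation and input assumptions:}} \textbf{\emph{(i)}} In (\ref{eq:esn}), $|\phi|\le1$, $|\phi'|\le1$, $\phi'$ is Lipschitz, and $\|W_{\rm in}\|\le R\sqrt N$. \textbf{\emph{(ii)}} In (\ref{eq:gen}), $\|F\|_N\le R$ and
\[
\|F(H,u)-F(H',u')\|_N\le L\|H-H'\|_N+R\|u-u'\|.
\]
\textbf{\emph{(iii)}} $F$, $W_{\rm in}$ and $b$ may depend on $N$ and $A$, but not on $O$. The function $\phi$ and the positive numbers $\alpha,p,L,R$ are fixed.

\subsection{Prior work}

\underline{\emph{Deterministic conditions:}} Jaeger \cite{Jae01} showed that $\|W\|<1$ implies the echo state property. He also showed that a $\tanh$ network without leak or bias loses the property at zero input when the spectral radius exceeds one. The sufficient condition was refined through diagonal rescalings in \cite{BY06,YJK12}, and an input-dependent condition appears in \cite{MJ13}. The examples of \cite{YJK12} show that a spectral radius below one does not suffice for every matrix.

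\underline{\emph{Random reservoirs:}} For independent entries of variance $g^2/N$, the norm condition reads $g<1/2$ and the spectral radius rule reads $g<1$. Zhang, Miller and Wang \cite{ZMW12} proved that for $g<1$ a pair of states fixed in advance is contracted with high probability. Wainrib and Galtier \cite{WG16} point out that this does not give the echo state property, which concerns all states at once, and they record the remaining gap. Agarwala and Schoenholz \cite{AS22} showed that equilibrium models are sensitive to the choice among independent, orthogonal and symmetric ensembles. They derived local stability conditions under a freeness assumption. We know of no published proof of global stability up to the spectral radius for the non-normal ensembles treated here, and of no sharp criterion for general invariant ensembles.

\underline{\emph{Statistical physics -- mean field theory:}} Mean field theory locates the loss of stability of the zero state at $g=1$ \cite{SCS88}, and at $g(1+\tau)=1$ when reciprocal couplings have correlation $\tau\ge0$ \cite{MBO18}. Rigorous mean field limits such as \cite{MS02} follow an initial state independent of $W$ for a bounded time. They do not exclude attractors with small basins.

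\underline{\emph{Comparison inequalities:}} We exclude solutions of a non-convex random system by passing to a simpler random dual. This scheme is due to Gordon \cite{Gor88} and Stojnic \cite{Sto13}. In \cite{Sto24} it is applied to networks in which each weight vector meets its own independent Gaussian block. In a recurrent network, one matrix multiplies many vectors. For Gaussian matrices, an asymptotic Gordon inequality in this situation was recently proved in \cite{MG26}, by showing that the skew part of an overlap matrix vanishes. Our Lemma \ref{lem:gauss} uses the same mechanism, which goes back to Panchenko \cite{Pan18}. For Haar matrices, the closest results are the kinematic bounds for convex cones \cite{ALMT14} and the analysis of convex programs in \cite{TH15}. Both concern a single vector.

\subsection{Contributions}

We attach two numbers to the sequence $(A_N)$:
\begin{align}
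\rho&=\lim_{j\to\infty}\Big(\limsup_{N\to\infty}\|A_N^j\|\Big)^{1/j},\label{eq:rho}\\
\kappa&=\inf\Big\{\lambda\ge0:\ \limsup_{N\to\infty}\big(\|A_Nf(A_N)\|_N-\lambda\|f(A_N)\|_N\big)\le0\ \text{ for every real polynomial } f\Big\}.\label{eq:kappa}
\end{align}
The limit in (\ref{eq:rho}) exists by submultiplicativity. We call $\rho$ the \emph{asymptotic spectral radius}. We call $\kappa$ the \emph{Krylov norm}, since it measures how much $A$ can stretch $f(A)v$ for a random vector $v$. The central quantity of the paper is
\[
\gamma=\max(\rho,\kappa).
\]

\underline{\emph{Main results:}} \textbf{\emph{(i)}} If $L\gamma<1$, every general network forgets. If $L\gamma>1$, some general network does not (Theorem \ref{thm:sharp}). \textbf{\emph{(ii)}} If $\gamma<1$ and $m\le cN$, the echo state network satisfies (\ref{eq:esp}) with probability at least $1-e^{-cN}$, for all inputs and initial states simultaneously (Theorem \ref{thm:esp}). \textbf{\emph{(iii)}} For reciprocally correlated Gaussian matrices and for bi-invariant matrices, $\gamma=\rho$. For these ensembles the spectral radius rule is sharp for ordinary $\tanh$ networks (Corollary \ref{cor:rule}). \textbf{\emph{(iv)}} The proofs rest on a random dual for Haar rotations that applies to arbitrary compact sets and takes the form of a matrix inequality (Theorem \ref{thm:dual}).

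Table \ref{tab:1} compares the three gains. Its last row shows that a generic orientation alone does not make the spectral radius the right quantity.

\begin{table}[h]
\centering
\caption{Limiting operator norm, spectral radius and sharp gain (Section \ref{sec:ens})}\label{tab:1}
\medskip
\begin{tabular}{lccc}
\hline\hline
\textbf{Ensemble} & $\|W\|$ & $\rho$ & $\gamma$\\ \hline
Gaussian, variance $g^2/N$, reciprocal correlation $\tau$ & $2g$ & $g(1+|\tau|)$ & $g(1+|\tau|)$\\
Bi-invariant, $O_1\Sigma O_2$ with $\|\Sigma\|_N\to g$ & $\|\Sigma\|$ & $g$ & $g$\\
Rotated direct sum of blocks $\left(\begin{smallmatrix}0&s\\0&0\end{smallmatrix}\right)$ & $s$ & $0$ & $s/\sqrt2$\\
\hline\hline
\end{tabular}
\end{table}

\section{Algebraic description of the network dynamics}

We first turn a piece of trajectory into a single fixed point equation. Let $F_0,\dots,F_{T-1}$ be $L$-Lipschitz maps of $\mR^{N\times p}$. Fix $\alpha\in(0,1]$ and $\nu\in(0,1)$, and put $\mu=1-\alpha+\alpha\nu$. For an arbitrary sequence $X=(X_0,\dots,X_T)$, define its \emph{defect} by
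\begin{equation}\label{eq:def}
\df(X)=\sum_{t=0}^T\mu^{T-t}\|E_t\|_N,\qquad E_0=X_0,\quad E_{t+1}=X_{t+1}-(1-\alpha)X_t-\alpha F_t(WX_t).
\end{equation}
Let $\mathbf X=[\mu^TX_0,\mu^{T-1}X_1,\dots,X_T]\in\mR^{N\times p(T+1)}$.

\begin{lemma}[Fixed point representation]\label{lem:alg}
There is an $(L/\nu)$-Lipschitz map $\mathbf F$, not depending on $W$, such that every sequence satisfies $\|\mathbf X-\mathbf F(W\mathbf X)\|_N\le\df(X)/(\alpha\nu)$.
\end{lemma}
\begin{proof}
Let the $t$-th block of $\mathbf F(\mathbf H)$ be $\mu^{T-t}\alpha\sum_{s<t}(1-\alpha)^{t-1-s}F_s(\mu^{s-T}\mathbf H_s)$. By Young's convolution inequality, the Lipschitz constant of $\mathbf F$ is at most $L\alpha\sum_{j\ge1}\mu^{-j}(1-\alpha)^{j-1}=L/\nu$. The $t$-th block of $\mathbf X-\mathbf F(W\mathbf X)$ is $\sum_{s\le t}((1-\alpha)/\mu)^{t-s}\mu^{T-s}E_s$. Sum the norms of the blocks and use $\sum_{j\ge0}((1-\alpha)/\mu)^j=\mu/(\alpha\nu)$.
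\end{proof}

A true trajectory has defect $\mu^T\|X_0\|_N$, however $X_0$ was chosen. So we need to show that approximate fixed points are close to each other, with a constant that does not depend on the number of columns.

\section{Random duality based stability analysis}

This section proves the following estimate.

\begin{theorem}[Stability of approximate fixed points]\label{thm:static}
Let $L\gamma<1$. There is a constant $C$ such that for all $k\ge1$ and $R,\epsilon>0$ there are $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and any deterministic $L$-Lipschitz map $F$ of $\mR^{N\times k}$, with probability at least $1-e^{-cN}$,
\[
\|X-X'\|_N\le C\big(\|X-F(WX)\|_N+\|X'-F(WX')\|_N\big)+\epsilon
\]
for all $X,X'$ with $\|X\|_N,\|X'\|_N\le R$.
\end{theorem}

We write the bad event as the intersection of two randomly oriented sets, derive a random dual for such intersections, and show that the dual is infeasible. We use concentration on $SO(N)$ \cite[Chapter 5]{Mec19}: a function that is $1$-Lipschitz in $\|\cdot\|_F$ deviates from its mean by more than $t$ with probability at most $2e^{-c_0Nt^2}$, where $c_0>0$ is absolute. The same then holds for a uniformly random \emph{frame}, that is, a matrix with orthonormal columns.

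\step{1) Geometric form of the bad event:} Choose $\lambda\in(0,1)$ with $L\gamma<\lambda^2$. Replace $A$ by $(L/\lambda)A$ and $F(H)$ by $F(\lambda H/L)$, adjusting $\Lambda$. Then $F$ is $\lambda$-Lipschitz and, for some $K\ge1$,
\begin{equation}\label{eq:norm}
\kappa<\lambda,\qquad \limsup_{N\to\infty}\|A^j\|\le K\lambda^j\quad(j\ge0).
\end{equation}
Put $C_1=4K^2(1-\lambda^2)^{-5/2}$. We place two candidate solutions side by side: $X=[X^1,X^2]$, $H=[H^1,H^2]$ and $\bar F(H)=[F(H^1),F(H^2)]$. For $\sigma>0$ define the compact sets
\begin{align*}
\cS&=\big\{Y=[X,H]\in\mR^{N\times4k}:\ \|Y\|_F\le1,\ \|X-\bar F(H)\|_F\le\sigma,\ \|X^1-X^2\|_F\ge C_1\sigma\big\},\\
\cT&=\big\{(Y,\tilde Y):\ Y\in\cS,\ \tilde Y=[\tilde X,A\tilde X]\text{ for some }\tilde X,\ \tilde Y^T\tilde Y=Y^TY\big\}.
\end{align*}
The set $\cS$ contains a point with $H=WX$ exactly when $Y=O\tilde Y$ for some pair in $\cT$. It suffices to prove that, for each $\sigma>0$,
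\begin{equation}\label{eq:goal}
\mP\big(\exists (Y,\tilde Y)\in\cT:\ Y=O\tilde Y\big)\le e^{-cN}
\end{equation}
for some $c>0$ and all large $N$, uniformly in $F$. Indeed, dividing all arrays by $2\Lambda R\sqrt N$ preserves Lipschitz constants and puts $[X,WX]$ in the unit ball. Now take a union bound over the finitely many positive multiples $\sigma\le2$ of $\epsilon/(2\Lambda RC_1)$, and round the residual of a given pair up to such a multiple. This gives Theorem \ref{thm:static} with $C=C_1$.

\step{2) The random dual of a rotation:} For a projection $P$ we write $P^\perp=I-P$.

\begin{theorem}[Random dual]\label{thm:dual}
For all $r\ge1$ and $\epsilon\in(0,1)$ there are $\ell$, $N_0$ and $c>0$ with the following property. Let $N\ge N_0$, and let $\cT$ be any compact set of pairs of $N\times r$ matrices with $Y^TY=\tilde Y^T\tilde Y$ and $\|Y\|_F\le1$. Suppose that
\[
\mP\big(\exists (Y,\tilde Y)\in\cT:\ Y=O\tilde Y\big)>e^{-cN}.
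\]
Let $P,\tilde P$ be independent uniformly random orthogonal projections of rank $\ell$. Then, with probability at least $\epsilon/14$, some pair in $\cT$ satisfies
\begin{equation}\label{eq:dual}
Y^TPY+\tilde Y^T\tilde P\tilde Y\succeq Y^TY-\epsilon I .
\end{equation}
\end{theorem}

For $r=1$ and unit vectors ranging over two subspaces, this says that the subspaces meet only if their dimensions add up to about $N$. The proof trades small random rotations for random projections, one step at a time. Each step uses the following Gaussian comparison.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Fix $r$ and $C_0$. Let $\Gamma\in\mR^{N\times N}$ and $G\in\mR^{N\times r}$ have independent $\mathcal N(0,1/N)$ entries. For each $t$ in a countable set, let $|c_t|\le C_0$, let $Z_t\in\mR^{N\times r}$ be a frame, and let $D_t$ be an antisymmetric $r\times r$ matrix with $\|D_t\|_F\le C_0$. Then, uniformly over such families as $N\to\infty$,
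\[
\mE\sup_t\big[c_t+\langle\Gamma,Z_tD_tZ_t^T\rangle\big]\le\mE\sup_t\big[c_t+\sqrt2\langle G,Z_tD_t\rangle\big]+o(1).
\]
\end{lemma}

\begin{proof}
\textbf{\emph{(i) Interpolation.}} Rounding the $D_t$ to a finite $\eta$-net changes both sides by $O(\eta)$. For each rounded value, the corresponding supremum on the left has variance $O(1/N)$. Hence it is enough to treat a single value $D_t=D$. Partition the set of frames into $e^{C_\eta N}$ cells of diameter at most $\eta$, and keep from each occupied cell one index whose $c_t$ is within $\eta$ of the supremum over the cell. The left side changes by $O(\eta)$ and the right side does not increase. So we may assume that there are at most $e^{C_\eta N}$ indices.

For fixed $\beta>0$ and $s\in[0,1]$, let
\[
\varphi=\log\sum_t\exp\Big(\beta N\big[c_t+\sqrt s\,\langle\Gamma,Z_tDZ_t^T\rangle+\sqrt{2(1-s)}\,\langle G,Z_tD\rangle\big]+h(t)\Big),\qquad\psi(s)=\frac{\mE\varphi}{\beta N}.
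\]
Here $h$ is an independent perturbation defined in (ii). Given its parameters, it is centered Gaussian with variance $O(N^{2/3})$, so by Jensen's inequality it changes $\psi$ by $o(1)$. Thus $\psi(1)$ and $\psi(0)$ are within $C_\eta/\beta+o(1)$ of the left and right sides.

Let $\langle\cdot\rangle_s$ average over independent samples $t^1,t^2,\dots$ from the Gibbs measure, and put $\Theta=Z_{t^1}^TZ_{t^2}$. Gaussian integration by parts gives
\[
\psi'(s)=-\tfrac\beta2\,\mE\langle\Delta(\Theta)\rangle_s,\qquad \Delta(\Theta)=\|D\|_F^2-2\tr(D^T\Theta D)+\tr(D^T\Theta D\Theta^T).
\]
For a symmetric contraction $\Theta$, we have $\Delta(\Theta)=\tr(D^T(I-\Theta)D(I-\Theta))\ge0$, where we used $D^TD=DD^T$. Therefore $\Delta(\Theta)\ge-C\|\Theta-\Theta^T\|_F$ in general. It remains to choose $h$ so that
\begin{equation}\label{eq:sym}
\mE\big\langle\|\Theta-\Theta^T\|_F^2\big\rangle_s\to0\quad\text{uniformly in $s$ and in the family.}
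\end{equation}
The lemma then follows by letting $N\to\infty$, $\beta\to\infty$ and $\eta\to0$, in this order.

\textbf{\emph{(ii) Perturbation.}} For $i<j\le r$, let $z_t\in\mR^{2N}$ stack columns $i$ and $j$ of $Z_t/\sqrt2$, and let $\mathcal J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Put $\omega(t,t')=\langle z_t,\mathcal Jz_{t'}\rangle$, so that $\omega(t^1,t^2)=(\Theta_{ij}-\Theta_{ji})/2$. For $d\ge1$ the matrix $\mathcal J^{\otimes2d}$ is symmetric and orthogonal. Hence the two kernels
\[
\tfrac12\big(\langle z_t,z_{t'}\rangle^{2d}\pm\omega(t,t')^{2d}\big)
\]
are positive semidefinite, and their diagonal entries are $1/2$. List all these kernels as $K^{(1)},K^{(2)},\dots$, and let $h_e$ be independent centered Gaussian processes with covariances $K^{(e)}$. Set $h=N^{1/3}\sum_e2^{-e}x_eh_e$, with parameters $x_e$ independent and uniform on $[1,2]$. For the rest of the proof, $\mE$ is taken at fixed $x=(x_e)$.

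We derive the Ghirlanda--Guerra identities \cite{GG98} in the standard way \cite[Chapter 3]{Pan13}. Fix $e$, put $\varsigma=2^{-e}N^{1/3}$ and $K_{ll'}=K^{(e)}(t^l,t^{l'})$, and view $\varphi$ as a convex function of $x_e\in[0,3]$. Then $\varphi'=\varsigma\langle h_e\rangle_s$, and
\[
0\le\mE\varphi'=\varsigma^2x_e\,\mE\langle K_{11}-K_{12}\rangle_s\le3\varsigma^2,\qquad \operatorname{Var}\varphi\le CN,
\]
the last bound by the Gaussian Poincar\'e inequality. Integrating $\mE\varphi''$ gives $\int_1^2\mE\langle(h_e-\langle h_e\rangle_s)^2\rangle_s\,dx_e\le3$. Bounding $\varphi'$ and $\mE\varphi'$ by difference quotients with step $y=N^{-1/12}$ gives
\[
\int_1^2\mE|\varphi'-\mE\varphi'|\,dx_e\le6y\varsigma^2+C\sqrt N/y=o(\varsigma^2).
\]
So $\int_1^2\mE\langle|h_e-\mE\langle h_e\rangle_s|\rangle_s\,dx_e=o(\varsigma)$. For a function $f$ of $t^1,\dots,t^n$ with $|f|\le1$, integrate by parts in $\mE\langle fh_e(t^1)\rangle_s-\mE\langle f\rangle_s\mE\langle h_e\rangle_s$ and divide by $-n\varsigma x_e$. We obtain
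\begin{equation}\label{eq:GG}
\mE\langle fK_{1,n+1}\rangle_s-\frac1n\mE\langle f\rangle_s\,\mE\langle K_{12}\rangle_s-\frac1n\sum_{l=2}^n\mE\langle fK_{1l}\rangle_s\to0
\end{equation}
in $L^1(dx)$, uniformly in $s$ and in the family. Subtracting the two kernels, the same holds with $\omega^{2d}$ in place of $K$.

\textbf{\emph{(iii) Symmetry.}} Suppose that (\ref{eq:sym}) fails along a sequence. Then, for some $i<j$ and along a subsequence, we can choose parameters $x$ such that $\mE\langle\omega_{12}^2\rangle_s$ stays away from zero, while (\ref{eq:GG}) holds for all $d$ and all monomials $f$ in the variables $\omega_{ll'}=\omega(t^l,t^{l'})$. Pass to a limit in law of the exchangeable array $(\omega_{ll'})$. In the limit, (\ref{eq:GG}) is an equality of moments of measures on a compact set. It therefore extends to bounded measurable $f$ and to bounded measurable functions of $\omega^2$.

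We now follow the proof of Talagrand's positivity principle \cite[Chapter 2]{Pan13}. Choose $\zeta>0$ with $\pi_0=\mP(|\omega_{12}|>\zeta)>0$. Let $\mathcal C_n$ be the event that $|\omega_{ll'}|>\zeta$ for all $l<l'\le n$. For each $l\le n$, the identities give
\[
\mP\big(\mathcal C_n,\ |\omega_{l,n+1}|\le\zeta\big)=\frac{1-\pi_0}{n}\,\mP(\mathcal C_n).
\]
By a union bound, $\mP(\mathcal C_{n+1})\ge\pi_0\mP(\mathcal C_n)$, so all these events have positive probability. They are open, so they also occur at finite $N$.

Every tournament on $2^n$ vertices contains a transitive one on $n$ vertices. Thus for every $n$ there are unit vectors $z_1,\dots,z_n$ with $\langle z_l,\mathcal Jz_{l'}\rangle>\zeta$ whenever $l<l'$. By Hilbert's inequality, the matrix with entries $1/(l'-l)$ and zero diagonal has norm at most $\pi$, and so does its tensor product with $\mathcal J$. Hence
\[
2\zeta n(\log n-1)\le\sum_{l\ne l'}\frac{\langle z_l,\mathcal Jz_{l'}\rangle}{l'-l}\le\pi n ,
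\]
which is false for large $n$. This proves (\ref{eq:sym}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Put $\eta=\epsilon/7$ and $\beta=\eta^{-1}\log(2r)$. On symmetric $r\times r$ matrices let $\Phi(S)=\beta^{-1}\log\tr e^{\beta S}$. Then $\lambda_{\max}\le\Phi\le\lambda_{\max}+\eta$, and $\Phi$ is smooth with positive definite gradient. For $0\le\theta<1$ define the positive semidefinite matrix
\[
\cE_\theta(U,V)=\frac{U^TU+V^TV-\theta(U^TV+V^TU)}{1-\theta^2}.
\]
For a small $\delta>0$, let $\theta_j=(1-\eta)(1-\delta/2)^j$, and let $n$ be the first index with $\theta_n\le\eta$. Let $P_j$ be a uniformly random projection of rank $2rj$, independent of $O$, and set
\[
v_j=\mE\inf_{\cT}\Phi\big(\cE_{\theta_j}(P_j^\perp Y,P_j^\perp O\tilde Y)-Y^TY\big).
\]
The infima may be taken over a countable dense subset of $\cT$. Constants $C$ and $O(\cdot)$ below depend only on $r$ and $\eta$. Terms $o(1)$ tend to zero as $N\to\infty$ at fixed $\delta$, uniformly in $\cT$. All arguments of $\Phi$ lie in a fixed bounded convex set, on which $\nabla\Phi\succeq I/C$. We will show that
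\begin{equation}\label{eq:mono}
v_{j+1}\le v_j+C\delta^{4/3}+o(1),\qquad 0\le j<n .
\end{equation}
Fix $j$. Write $P=P_j$, $\theta=\theta_j$, $\theta'=\theta_{j+1}$ and, for each pair in $\cT$,
\[
U=P^\perp Y,\qquad V=P^\perp O\tilde Y,\qquad S=\cE_\theta(U,V)-Y^TY,\qquad M=\nabla\Phi(S).
\]

\textbf{\emph{(i) A small rotation.}} Take $\Gamma$ as in Lemma \ref{lem:gauss}, independent of $(P,O)$. Put $B=P^\perp(\Gamma-\Gamma^T)P^\perp/\sqrt2$ and $O'=e^{\sqrt\delta B}O$. By invariance of the Haar measure, $(P,O')$ has the law of $(P,O)$ and is \emph{also} independent of $\Gamma$.

Select, measurably in $(P,O')$, a pair that is within $\delta^2$ of the infimum in $v_j$ with $O'$ in place of $O$. For this pair, $U$ and $V'=P^\perp O'\tilde Y$ are functions of $(P,O')$. Hence $U^TBV'=o(1)$ and $U^TB^2V'=-U^TV'+o(1)$ in $L^2$. All moments of $\|B\|$ are bounded. Expanding $V=e^{-\sqrt\delta B}V'$ therefore gives, in $L^2$,
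\[
U^TV=(1-\tfrac\delta2)U^TV'+O(\delta^{3/2})+o(1),\qquad U^TBV=\sqrt\delta\,U^TV'+O(\delta)+o(1).
\]
Consequently
\[
U^TV'-U^TV=-\tfrac\delta2U^TV+\sqrt\delta\,U^TBV+O(\delta^{3/2})+o(1),
\]
and this difference is $O(\delta)+o(1)$. Also $V'^TV'=V^TV$. Expand $\Phi$ to first order at the selected pair, and then pass to the infimum over all pairs:
\begin{equation}\label{eq:lin}
v_j\ge\mE\inf_\cT\Big[\Phi(S)+\frac{\theta\delta}{1-\theta^2}\langle M,U^TV\rangle-\frac{2\theta\sqrt\delta}{1-\theta^2}\langle M,U^TBV\rangle\Big]-C\delta^{3/2}-o(1).
\end{equation}

\textbf{\emph{(ii) Comparison.}} Condition on $(P,O)$. For each pair write $U=ZU_0$ and $V=ZV_0$ with a frame $Z\in\mR^{N\times2r}$. Put $D=(U_0MV_0^T-V_0MU_0^T)/\sqrt2$. For $G\in\mR^{N\times2r}$,
\[
\langle\Gamma,ZDZ^T\rangle=\langle M,U^TBV\rangle,\qquad \sqrt2\langle G,ZD\rangle=\langle M,(G^TU)^TV_0-(G^TV)^TU_0\rangle .
\]
By Lemma \ref{lem:gauss}, (\ref{eq:lin}) remains true when the first of these expressions is replaced by the second. The second depends on $G$ only through $P^\perp G$. At a cost of $o(1)$ we replace this matrix by the frame $\hat G=P^\perp G(G^TP^\perp G)^{-1/2}$. We may take $P_{j+1}=P+\hat G\hat G^T$. Put
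\[
\hat U=\hat G^TU,\quad \hat V=\hat G^TV,\quad \xi=\langle M,\cE_\theta(\hat U,\hat V)\rangle,\quad d=\frac{\theta^2\delta}{1-\theta^2}\langle M,\cE_\theta(U,V)\rangle\in[0,C\delta].
\]
Apply the Cauchy--Schwarz inequality for the quadratic form $\langle M,\cE_\theta(\cdot)\rangle$ to the two pairs $(\hat U,\hat V)$ and $(V_0-\theta U_0,\ \theta V_0-U_0)/(1-\theta^2)$. Their inner product is $\langle M,\hat U^TV_0-\hat V^TU_0\rangle/(1-\theta^2)$. The value of the form at the second pair is $\langle M,\cE_\theta(U,V)\rangle/(1-\theta^2)$. Hence
\[
\frac{2\theta\sqrt\delta}{1-\theta^2}\langle M,\hat U^TV_0-\hat V^TU_0\rangle\le2\sqrt{\xi d}.
\]
Let $S'=\cE_{\theta'}(U,V)-Y^TY$. Differentiating in $\theta$ gives
\[
\Phi(S')=\Phi(S)+\frac{\theta\delta}{1-\theta^2}\langle M,U^TV\rangle-d+O(\delta^2).
\]
Altogether,
\begin{equation}\label{eq:lin2}
v_j\ge\mE\inf_\cT\big[\Phi(S')+d-2\sqrt{\xi d}\,\big]-C\delta^{3/2}-o(1).
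\end{equation}

\textbf{\emph{(iii) A new projection.}} Let $\Xi=\cE_{\theta'}(\hat U,\hat V)\succeq0$. Then $v_{j+1}=\mE\inf_\cT\Phi(S'-\Xi)$. Both $\xi$ and $\tr\Xi$ are comparable to $\|\hat U\|_F^2+\|\hat V\|_F^2$. Taylor's formula and the bound $\nabla\Phi\succeq I/C$ give, respectively,
\[
\Phi(S'-\Xi)\le\Phi(S')-\xi+C(\delta\xi+\xi^2),\qquad \Phi(S'-\Xi)\le\Phi(S')-\xi/C .
\]
If $\xi\le\delta^{2/3}$, use the first bound and $-\xi\le d-2\sqrt{\xi d}$. If $\xi>\delta^{2/3}$, use the second bound and $2\sqrt{\xi d}\le\xi/C$, which holds for small $\delta$. In both cases
\[
\Phi(S'-\Xi)\le\Phi(S')+d-2\sqrt{\xi d}+C\delta^{4/3}.
\]
With (\ref{eq:lin2}), this proves (\ref{eq:mono}).

\textbf{\emph{(iv) Endpoints.}} If $Y=O\tilde Y$, then $\cE_{\theta_0}(Y,O\tilde Y)-Y^TY=\frac{1-\theta_0}{1+\theta_0}Y^TY\preceq\eta I$. So the infimum in $v_0$ is at most $2\eta$ with probability above $e^{-cN}$. It is a $C$-Lipschitz function of $O$, and concentration gives $v_0\le3\eta$ if $c$ is small. Since $n\le C/\delta$, we get $v_n\le4\eta$ by taking $\delta$ small and then $N$ large.

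The infimum in $v_n$ is at least $-1$. By Markov's inequality it is below $5\eta$ with probability at least $\eta/2$. For the matrices $U,V$ of step $n$ we have $\cE_{\theta_n}(U,V)\succeq(U^TU+V^TV)/(1+\theta_n)\succeq U^TU+V^TV-2\eta I$. So on that event some pair has $U^TU+V^TV\preceq Y^TY+7\eta I$. This is (\ref{eq:dual}) with $\ell=2rn$, $P=P_n$ and $\tilde P=O^TP_nO$, and these two projections are independent.
\end{proof}

\step{3) Infeasibility of the dual:} We return to the sets $\cS$ and $\cT$ of step 1. Let $J_s=\operatorname{diag}(-s^2I_{2k},I_{2k})$. For $Y=[X,H]$ and for a $4k\times4k$ matrix $Q\succeq0$, define
\[
q_s(Y)=\|H\|_F^2-s^2\|X\|_F^2=\langle J_s,Y^TY\rangle,\qquad q_s^\pm(Q)=\max_{0\preceq Q'\preceq Q}\pm\langle J_s,Q'\rangle .
\]
If $Q=Y^TY$, the admissible $Q'$ are the matrices $Y^T\Pi Y$ with $0\preceq\Pi\preceq I$. Hence $q_s^+(Q)$ and $q_s^-(Q)$ are the traces of the positive and negative parts of $YJ_sY^T$, and the maxima are attained at its spectral projections. The functions $q_s^\pm$ are continuous, increasing and positively homogeneous. Directly from the definition,
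\begin{equation}\label{eq:q}
q_1^+\le q_\lambda^+,\qquad q_\lambda^-\le\lambda^2q_1^- .
\end{equation}
The next two lemmas treat the two sides of the dual separately.

\begin{lemma}[Nonlinear side]\label{lem:non}
Fix $\ell$ and $\eta>0$, and let $P$ be a uniformly random projection of rank $\ell$. With probability tending to one, uniformly in $F$, every $Y\in\cS$ satisfies
\[
q_1^-(Y^TPY)\le q_1^+(Y^TP^\perp Y)+\frac{\sigma^2}{1-\lambda^2}+\eta .
\]
\end{lemma}
\begin{proof}
Any $Y,Y'\in\cS$ satisfy $\|X-X'\|_F\le\lambda\|H-H'\|_F+2\sigma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:inc}
q_1(Y-Y')\ge-4\sigma^2/(1-\lambda^2).
\end{equation}
Write $P=GG^T$ with a uniformly random frame $G$. Let $\mathcal D$ be the compact set of pairs $(a,Q)$ with $a\in\mR^{\ell\times4k}$, $a^Ta\preceq Q$, $\tr Q\le1$ and
\[
q_1^-(a^Ta)\ge q_1^+(Q-a^Ta)+\sigma^2/(1-\lambda^2)+\eta .
\]
Fix such a pair, and let
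\[
\Delta(G)=\inf_{Y\in\cS}\big(\|G^TY-a\|_F+\|Y^TY-Q\|_F\big).
\]
Let $\Pi$ project onto the negative eigenspace of $aJ_1a^T$, and let $G'=G(I-2\Pi)$. This reflected frame has the same range and the same law as $G$.

Suppose that $\Delta(G)$ and $\Delta(G')$ are both below $\eta'$, with witnesses $Y$ and $Y'$. The following statements hold up to errors that vanish with $\eta'$, uniformly in $N$ and $F$. First, $G^T(Y-Y')=2\Pi a$, so $q_1(P(Y-Y'))=-4q_1^-(a^Ta)$. Second, the Gram matrix of $P^\perp(Y-Y')$ is at most $2Y^TP^\perp Y+2Y'^TP^\perp Y'=4(Q-a^Ta)$, so $q_1(P^\perp(Y-Y'))\le4q_1^+(Q-a^Ta)$. Adding the two contradicts (\ref{eq:inc}) if $\eta'=\eta'(a,Q)$ is small.

Hence $\mP(\Delta(G)\ge\eta')\ge1/2$. Since $\Delta$ is $1$-Lipschitz, $\Delta(G)\ge\eta'/2$ with probability tending to one. Finitely many of the corresponding open $\eta'/2$-neighbourhoods cover $\mathcal D$. So, with probability tending to one, no $Y\in\cS$ has $(G^TY,Y^TY)\in\mathcal D$.
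\end{proof}

Call a sequence of frames $\tilde G\in\mR^{N\times\ell}$ \emph{typical} if, for every word $w$ in $A$ and $A^T$,
\begin{equation}\label{eq:typ}
\tilde G^Tw\tilde G-N^{-1}\tr(w)\,I_\ell\to0 .
\end{equation}
For uniformly random frames the left side has mean zero, and (\ref{eq:typ}) holds in probability by concentration.

\begin{lemma}[Linear side]\label{lem:linear}
Along a sequence $N\to\infty$, let $\tilde G$ be typical and let $\tilde Y=[\tilde X,A\tilde X]$ with $\tilde X=[\tilde X^1,\tilde X^2]$. Suppose that $\tilde Y^T\tilde Y\to Q$ and $\tilde Y^T\tilde G\tilde G^T\tilde Y\to Q_2$. Let $d_X=\lim\|\tilde X^1-\tilde X^2\|_F$ and $d_H=\lim\|A(\tilde X^1-\tilde X^2)\|_F$, both of which are determined by $Q$. Then
\begin{align}
q_\lambda^+(Q_2)&\le q_\lambda^-(Q-Q_2),\label{eq:back}\\
d_H&\le\lambda d_X+K^2\sqrt{2q_1^-(Q-Q_2)/(1-\lambda^2)} .\label{eq:fwd}
\end{align}
\end{lemma}
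\begin{proof}
\textbf{\emph{(i) The limiting space.}} Consider the countably many vectors obtained by applying words in $A,A^T$ to the columns of $\tilde X$ and $\tilde G$. Along a subsequence, all their inner products converge. The limits define a semi-inner product on the formal span of these vectors. Taking the quotient and the completion gives a Hilbert space $\mathcal H$.

Multiplication by $A$ and by $A^T$ defines an operator $\sa$ on $\mathcal H$ and its adjoint, and $\|\sa^j\|\le K\lambda^j$ by (\ref{eq:norm}). The frames become an isometry $\sg:\mR^\ell\to\mathcal H$. We keep the notation $\tilde Y=[\tilde X,\sa\tilde X]$ for the limiting array.

For a unit vector $v\in\mR^\ell$, let $\cK_v$ be the closed span of the vectors $\sa^j\sg v$, $j\ge0$. Define $\cK_v'$ in the same way with $\sa^*$. By (\ref{eq:typ}), $v\perp v'$ implies $\cK_v\perp\cK_{v'}$ and $\cK'_v\perp\cK'_{v'}$. Also
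\[
\|f(\sa)\sg v\|=\|f(\sa^*)\sg v\|=\lim\|f(A)\|_N
\]
for every polynomial $f$. Since $\kappa<\lambda$, the operator $\sa$ has norm at most $\lambda$ on $\cK_v$, and so does $\sa^*$ on $\cK_v'$.

\textbf{\emph{(ii) Proof of (\ref{eq:back}).}} Let $E\subset\mR^\ell$ be the positive eigenspace of $(\sg^*\tilde Y)J_\lambda(\sg^*\tilde Y)^T$. Let $\Pi$ project onto the orthogonal sum of the $\cK_v'$ over an orthonormal basis of $E$. This space is invariant under $\sa^*$, so $\Pi\sa=\Pi\sa\Pi$ and $\|\Pi\sa\|\le\lambda$. Thus $q_\lambda(\Pi\tilde Y)\le0$.

The space contains $\sg E$ and is orthogonal to $\sg(E^\perp)$. So $\Pi=\Pi_{\sg E}+\Pi'$, where $\Pi_{\sg E}$ projects onto $\sg E$ and $\Pi'\preceq I-\sg\sg^*$ is a projection. Therefore
\[
q_\lambda^+(Q_2)=q_\lambda(\Pi_{\sg E}\tilde Y)\le-q_\lambda(\Pi'\tilde Y)\le q_\lambda^-(Q-Q_2).
\]

\textbf{\emph{(iii) Proof of (\ref{eq:fwd}).}} Let $\cK$ be the orthogonal sum of the $\cK_v$ over an orthonormal basis of $\mR^\ell$, and now let $\Pi$ project onto $\cK^\perp$. Then $\Pi\sa=\Pi\sa\Pi$ and $\Pi\preceq I-\sg\sg^*$. Put
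\[
\Sigma=(\Pi\tilde X)(\Pi\tilde X)^*,\qquad D=\Sigma-(\Pi\sa)\Sigma(\Pi\sa)^*=-(\Pi\tilde Y)J_1(\Pi\tilde Y)^* .
\]
The positive part of $D$ has trace $q_1^-(\tilde Y^*\Pi\tilde Y)\le q_1^-(Q-Q_2)$. Telescoping gives $\Sigma=\sum_{j\ge0}(\Pi\sa^j)D(\Pi\sa^j)^*$. Hence
\[
\|\Pi\tilde X\|_F^2=\tr\Sigma\le\frac{K^2}{1-\lambda^2}\,q_1^-(Q-Q_2).
\]
Split $\tilde X^1-\tilde X^2$ along $\cK\oplus\cK^\perp$. The operator $\sa$ has norm at most $\lambda$ on the first part. The second part has norm at most $\sqrt2\|\Pi\tilde X\|_F$, and $\|\sa\|\le K$. This gives (\ref{eq:fwd}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
Fix $\sigma>0$. By uniform continuity, there is $\epsilon'\in(0,1)$ such that $q_1^\pm(S+\epsilon'I)\le q_1^\pm(S)+\sigma^2$ whenever $S\succeq0$ and $\tr S\le1$. Take $\ell$ and $c$ from Theorem \ref{thm:dual} for $r=4k$ and $\epsilon'$.

Suppose that (\ref{eq:goal}) fails for infinitely many $N$, with maps $F$ depending on $N$. The dual event then has probability at least $\epsilon'/14$, while the errors in Lemma \ref{lem:non} and in (\ref{eq:typ}) tend to zero in probability. So we can choose realizations of $P$ and $\tilde P=\tilde G\tilde G^T$ in the dual event along which all these errors tend to zero. Take pairs $(Y,\tilde Y)\in\cT$ satisfying (\ref{eq:dual}). Along a subsequence,
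\[
Y^TY\to Q,\qquad Y^TPY\to Q_1,\qquad \tilde Y^T\tilde P\tilde Y\to Q_2,\qquad Q\preceq Q_1+Q_2+\epsilon'I .
\]
Use the last inequality twice, together with Lemma \ref{lem:non}, (\ref{eq:q}) and (\ref{eq:back}):
\begin{align*}
q_1^-(Q-Q_2)&\le q_1^-(Q_1)+\sigma^2\le q_1^+(Q-Q_1)+\frac{2\sigma^2}{1-\lambda^2}\\
&\le q_\lambda^+(Q_2)+\frac{3\sigma^2}{1-\lambda^2}\le\lambda^2q_1^-(Q-Q_2)+\frac{3\sigma^2}{1-\lambda^2}.
\end{align*}
Thus $q_1^-(Q-Q_2)\le3\sigma^2/(1-\lambda^2)^2$. Since $Y$ and $\tilde Y$ have the same Gram matrix and $Y\in\cS$, we have $C_1\sigma\le d_X\le\lambda d_H+\sqrt2\sigma$. By (\ref{eq:fwd}),
\[
(1-\lambda^2)d_X\le\sqrt2\,\sigma+\sqrt6\,K^2(1-\lambda^2)^{-3/2}\sigma<(1-\lambda^2)C_1\sigma .
\]
This contradiction proves (\ref{eq:goal}).
\end{proof}

\section{Echo state analysis}

Lemma \ref{lem:alg} and Theorem \ref{thm:static} combine into the following statement about sequences.

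\begin{corollary}\label{cor:traj}
Let $L\gamma<\nu<1$ and $\alpha\in(0,1]$. There is a constant $C_2$ such that for all $p,T,R,\epsilon$ there are $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and any deterministic $L$-Lipschitz maps $F_0,\dots,F_{T-1}$, with probability at least $1-e^{-cN}$, all sequences with $\|X_t\|_N,\|X_t'\|_N\le R$ satisfy
\[
\|X_T-X_T'\|_N\le C_2\big(\df(X)+\df(X')\big)+\epsilon .
\]
\end{corollary}

Here and below, the constants $C$ and $c$ depend on $(A_N)$ only through $\Lambda$ and through upper bounds on $\gamma$ and on the numbers $\limsup_N\|A^j\|$. Only $N_0$ depends on the sequence itself.

\subsection{General networks -- the sharp threshold}

\begin{theorem}[Sharp gain threshold]\label{thm:sharp}
\emph{(a)} Let $L\gamma<1$. For every $\epsilon\in(0,1/2)$ there are $T=O(\log(1/\epsilon))$ and $c>0$ such that, for large $N$, every general network with $m\le cN$ satisfies (\ref{eq:forget}) with probability at least $1-e^{-cN}$. In particular, all general networks with $m=o(N)$ forget.

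\emph{(b)} Let $L\gamma>1$. Then there is a sequence of general networks without input that does not forget. If $L\kappa>1$, it can be chosen to have two fixed points whose distance in $\|\cdot\|_N$ stays away from zero, with probability tending to one along a subsequence.
\end{theorem}
\begin{proof}
(a) Take $\alpha=1$ and $\nu\in(L\gamma,1)$. Choose the least $T\ge1$ with $2C_2R\nu^T\le\epsilon/3$, and $\eta\in(0,1)$ with $2C_2TR\eta\le\epsilon/3$. Apply Corollary \ref{cor:traj}, with accuracy $\epsilon/3$, to $F_t=F(\cdot,\bar u_t)$ for all sequences $\bar u$ with values in an $\eta$-net of $\mathbb B^m$. There are at most $(3/\eta)^{mT}$ of them, so a union bound succeeds when $m/N$ is small. Any $T$ consecutive steps of a trajectory have defect at most $R\nu^T+TR\eta$ with respect to the nearest such sequence. This gives (\ref{eq:forget}).

(b) Rescale so that $L=1$. Let $\pi_a$ be the nearest point projection onto $\{\|\cdot\|_N\le a\}$, which is $1$-Lipschitz.

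Suppose that $\rho>1$, and take $p=1$ and $F=\pi_1$. Given $T$, choose $n$ with $\rho^n>\Lambda^T$. By submultiplicativity $\limsup_N\|A^n\|\ge\rho^n$, so for infinitely many $N$ there is an $x$ with $\|W^nx\|>\Lambda^T\|x\|$. Let $j\le n$ maximize $\|W^jx\|$. Then $j>T$. The trajectory started at $W^{j-T}x/\|W^jx\|_N$ is unaffected by $\pi_1$ for $T$ steps, and $\|X_T\|_N=1$. Since zero is also a trajectory, the network does not forget.

Suppose that $\kappa>1$. Then there are a polynomial $f(z)=\sum_{j=0}^nf_jz^j$ with $n\ge1$, a subsequence, and constants $b_0,b_1$ such that
\[
0<\lim\|f(A)\|_N<b_0<b_1<\lim\|Af(A)\|_N .
\]
Let $\mathbf 1$ be the all-ones vector. Since $O^T\mathbf 1$ is uniform on a sphere, $\|f(W)\mathbf 1\|_N$ and $\|Wf(W)\mathbf 1\|_N$ converge in probability to these two limits. Take $p=n+1$, and let $F$ send $[h_1,\dots,h_n,h]$ to $[x_1,\dots,x_n,y]$, where
\[
x_1=\mathbf 1,\qquad x_{j+1}=sh_j,\qquad y=\min\Big(\eta,\frac{\|h\|_N}{b_1}\Big)\,\pi_{b_0}\Big(f_0\mathbf 1+\sum_{j=1}^nf_js^{1-j}h_j\Big).
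\]
The Lipschitz constant of $F$ is at most $b_0/b_1+s+\eta\sum_{j\ge1}|f_j|s^{1-j}$. It is below one if $s>0$ and then $\eta>0$ are small. Put $x_j=s^{j-1}W^{j-1}\mathbf 1$, so that the argument of $\pi_{b_0}$ is $f(W)\mathbf 1$. With probability tending to one, both $y=0$ and $y=\eta f(W)\mathbf 1$ give fixed points. Composing $F$ with $\pi_R$ for a large constant $R$ makes it bounded and preserves both.
\end{proof}

\subsection{Smooth activations -- the exact echo state property}

Theorem \ref{thm:sharp} leaves an error $\epsilon$. For (\ref{eq:esn}) we remove it by treating a tangent vector as a second channel.

\begin{theorem}[Exact echo state property]\label{thm:esp}
Let $\gamma<1$ and $1-\alpha+\alpha\gamma<\bar\mu<1$. There are $C,c>0$ such that the following holds for large $N$ and $m\le cN$. With probability at least $1-e^{-cN}$, the network (\ref{eq:esn}) satisfies (\ref{eq:esp}) for all $x_0,x_0'\in[-1,1]^N$ and all input sequences in $\mathbb B^m$.
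\end{theorem}
\begin{proof}
Write $v_t=W_{\rm in}u_t+b$. Along a trajectory, a tangent vector evolves by
\[
y_{t+1}=(1-\alpha)y_t+\alpha\,\phi'(Wx_t+v_t)\odot Wy_t ,
\]
where $\odot$ is the entrywise product. Its norm grows by a factor of at most $\Lambda$ per step. This update is not Lipschitz jointly in $(Wx_t,Wy_t)$, because $Wy_t$ may have large entries. We will enumerate the very large entries and treat an intermediate range as an error.

\textbf{\emph{(i) Constants.}} Choose $\nu>\gamma$ with $\mu=1-\alpha+\alpha\nu<\bar\mu$, and $L>1$ with $L\gamma<\nu$. Let $C_2$ be given by Corollary \ref{cor:traj}. Choose integers $T_*\ge1$ and then $J\ge1$ so that, with $\zeta=\bar\mu^{T_*}$ and $B=T_*\Lambda^{2T_*}$,
\[
C_2\mu^{T_*}\le\zeta/4,\qquad 2C_2T_*\sqrt{B/J}\le\zeta/4 .
\]
A \emph{pattern} is a subset $S$ of $\{1,\dots,N\}\times\{0,\dots,T_*-1\}$, together with values $d_{it}$, $(i,t)\in S$, from a fixed finite $J^{-1/2}$-net of $[-1,1]$.

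We define levels $1=M_1<\dots<M_{J+1}$ inductively. Given $M_j$, choose $s_j\in(0,1]$, then $T_j\ge1$, and then $\eta_j\in(0,1)$, so that
\[
1+s_jM_j\operatorname{Lip}(\phi')\le L,\qquad 2C_2\big(\mu^{T_j}+(T_j+T_*)LR\eta_j\big)\le s_j\zeta/4 .
\]
Let $c_j$ be the exponent in Corollary \ref{cor:traj} for $p=2$, horizon $T_j+T_*$, radius $1+\Lambda^{T_*}$ and accuracy $s_j\zeta/4$. It does not depend on the maps. Choose $M_{j+1}>M_j$ so large that at most $e^{c_jN/4}$ patterns have $|S|\le BN/M_{j+1}^2$.

\textbf{\emph{(ii) The maps.}} Fix $j\le J$, such a pattern, and inputs $\bar u_t$, $-T_j\le t<T_*$, from an $\eta_j$-net of $\mathbb B^m$. Put $\bar v_t=W_{\rm in}\bar u_t+b$. Let $F_t$ act on the $i$-th row $(h,h')$ by
\[
(h,h')\mapsto\begin{cases}\big(\phi(h+\bar v_{t,i}),\ d_{it}h'\big),&(i,t)\in S,\\ \big(\phi(h+\bar v_{t,i}),\ \phi'(h+\bar v_{t,i})\operatorname{clip}(h')\big),&(i,t)\notin S,\end{cases}
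\]
where $\operatorname{clip}$ truncates to $[-s_jM_j,s_jM_j]$. These maps are $L$-Lipschitz. If $m/N$ is small, there are at most $e^{c_jN/4}$ input sequences. So, with probability at least $1-\sum_je^{-c_jN/2}$, Corollary \ref{cor:traj} holds on the time interval $[-T_j,T_*]$ for all $j$, patterns and input sequences. We work on this event.

\textbf{\emph{(iii) Contraction.}} Take any trajectory that has already run for $T_0=\max_jT_j$ steps, and call the present time $0$. Let $\|y_0\|_N=1$. Then $\sum_{0\le t<T_*}\|Wy_t\|_N^2\le B$. So for some $j\le J$, the entries of the vectors $Wy_t$ with modulus in $(M_j,M_{j+1}]$ contribute at most $B/J$ to this sum.

Let $S$ index the entries of modulus above $M_{j+1}$, so that $|S|\le BN/M_{j+1}^2$. On $S$, let $d_{it}$ be the net point nearest to $\phi'((Wx_t+v_t)_i)$. Let $\bar u_t$ be the net point nearest to $u_t$. Set $y_t=0$ for $t<0$, and compare the sequences $X_t=[x_t,s_jy_t]$ and $X_t'=[x_t,0]$. Their defects come from four sources:
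\begin{itemize}
\item The states at time $-T_j$ contribute at most $\mu^{T_j}$ each.
\item Rounding the inputs contributes at most $LR\eta_j$ per step to each sequence.
\item The jump of $y$ at time $0$ contributes $s_j\mu^{T_*}$.
\item Clipping the intermediate entries and rounding the $d_{it}$ each contribute at most $s_j\sqrt{B/J}$ in each of the last $T_*$ steps.
\end{itemize}
By the choices in (i), Corollary \ref{cor:traj} gives $s_j\|y_{T_*}\|_N\le s_j\zeta$.

Thus, after the first $T_0$ steps, every block of $T_*$ steps contracts every tangent vector by $\bar\mu^{T_*}$. The Jacobian of $x_0\mapsto x_t$ therefore has norm at most $(\Lambda/\bar\mu)^{T_0+T_*}\bar\mu^{\,t}$ on the whole cube. Integrating along the segment from $x_0$ to $x_0'$ gives (\ref{eq:esp}).
\end{proof}

\subsection{Specialization to particular ensembles}\label{sec:ens}

If the law of $W_N$ is invariant under rotations, we may take the sequence $(W_N)$ as $(A_N)$ and conjugate it by independent rotations. Almost sure deterministic bounds on $\gamma$ and on $\limsup_N\|W_N^j\|$ then give the conclusions above with deterministic constants and probability tending to one.

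\subsubsection{Reciprocal Gaussian couplings -- $\gamma=g(1+|\tau|)$}

Let $W=g(a_1\Gamma+a_2\Gamma^T)$, where $\Gamma$ has independent $\mathcal N(0,1/N)$ entries, $a_1^2+a_2^2=1$ and $2a_1a_2=\tau\in(-1,1)$. For $i\ne j$, the entries $W_{ij}$ and $W_{ji}$ have variance $g^2/N$ and correlation $\tau$. Independent entries correspond to $\tau=0$.

We use the strong convergence theorem of Schultz \cite{Sch05}. Almost surely, the normalized trace and the operator norm of every polynomial in $\Gamma,\Gamma^T$ converge to those of the same polynomial in a circular element and its adjoint. Realize the circular element as $l(e_1)+l(e_2)^*$ on the full Fock space, where $e_1,e_2$ are orthonormal, $l(e)\xi=e\otimes\xi$, and the trace is given by the vacuum vector $\Omega$. The limit of $W$ is then
\[
w=g\big(l(e)+l(e')^*\big),\qquad \|e\|=\|e'\|=1,\qquad l(e')^*l(e)=\tau I .
\]
We have $\|w\|\le2g$, and the vectors $\sum_{j\le n}(e'\otimes e)^{\otimes j}$ show that equality holds.

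For every polynomial, $\|f(W)\|_N\to\|f(w)\Omega\|$. The vector $f(w)\Omega$ lies in the span of the $e^{\otimes j}$. On this span $w$ acts as $g(\mathsf S+\tau\mathsf S^*)$, where $\mathsf S$ is the unilateral shift. Hence $\kappa\le g(1+|\tau|)$.

To bound $\rho$, expand $(w/g)^n$ into words, reading $l(e')^*$ as an opening bracket and $l(e)$ as a closing one. A word with $j$ matched pairs reduces to $\tau^jl(e)^i(l(e')^*)^{n-2j-i}$ for some $i$. It is determined by $i$ and by the positions of its matched opening brackets, since no unmatched letter lies inside a matched pair. Therefore
\[
\|w^n\|\le g^n(n+1)\sum_j\binom nj|\tau|^j=(n+1)g^n(1+|\tau|)^n .
\]
By the elliptic law \cite{NO15}, the eigenvalues of $W$ asymptotically fill the ellipse with semi-axes $g(1\pm\tau)$. So $\gamma=\rho=g(1+|\tau|)$, and this is also the limit in probability of the spectral radius of $W$.

\subsubsection{Bi-invariant couplings -- $\gamma=\lim\|\Sigma\|_N$}

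Let $W=O_1\Sigma O_2$, with independent uniform rotations and a deterministic real $\Sigma$ satisfying $\|\Sigma\|\le\Lambda$ and $\|\Sigma\|_N\to g>0$. This is the single ring ensemble of \cite{GKZ11}, with outer radius $g$. The matrix $W$ is orthogonally conjugate to $O\Sigma$, where $O=O_2O_1$.

A Haar rotation is almost surely asymptotically free from bounded deterministic matrices \cite{CS06}. Hence $N^{-1}\tr((W^T)^iW^j)$ tends to $g^{2j}$ if $i=j$ and to zero otherwise. It follows that $\kappa=g\le\rho$. To see that $\rho=g$, we show that almost surely
\begin{equation}\label{eq:HL}
\limsup_{N\to\infty}\|(O\Sigma)^n\|\le g^n+n\Lambda g^{n-1}.
\end{equation}
This is a matrix version of a bound of Haagerup and Larsen \cite{HL00}, and it follows from Theorem \ref{thm:dual}.

Let $\cT$ consist of the pairs $Y=[x_1,\dots,x_n]$, $\tilde Y=[\Sigma x_0,\dots,\Sigma x_{n-1}]$ with equal Gram matrices, $\|x_0\|=1$ and $\|x_n\|\ge g^n+n\Lambda g^{n-1}+\eta$. This set is bounded, so the theorem applies after rescaling. The diagonal entries of (\ref{eq:dual}) give $\|P^\perp x_{t+1}\|\le\|\tilde P\Sigma x_t\|+O(\sqrt\epsilon)$. In probability, $\|\tilde P\Sigma\|\to g$, $\|\Sigma P\|\to g$ and $\|\tilde P\Sigma P\|\to0$. So, up to errors $O(\sqrt\epsilon)+o(1)$, a dual feasible pair satisfies
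\[
\|P^\perp x_t\|\le g^t,\qquad \|x_{t+1}\|=\|\Sigma x_t\|\le g\|x_t\|+\Lambda g^t .
\]
For small $\epsilon$ this contradicts the lower bound on $\|x_n\|$. Hence the primal event has probability at most $e^{-cN}$, and the Borel--Cantelli lemma gives (\ref{eq:HL}).

\begin{corollary}[The spectral radius rule]\label{cor:rule}
Let $W$ be a reciprocal Gaussian or a bi-invariant matrix as above. If $\rho<1$, there are $C,c>0$ and $\bar\mu<1$ such that, for $m\le cN$, the network (\ref{eq:esn}) satisfies (\ref{eq:esp}) for all inputs and initial states with probability tending to one. If $\rho>1$, $\phi=\tanh$, $\alpha=1$ and $b=0$, then for any $C$ and $\bar\mu<1$ this probability tends to zero. In the Gaussian case the echo state property itself then fails.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{thm:esp} with $\gamma=\rho$. For the second, linearizing (\ref{eq:esp}) at the origin with zero input gives $\|W^t\|\le C\bar\mu^{\,t}$, whereas $\liminf_N\|W^t\|\ge\rho^t$ for every $t$. In the Gaussian case the spectral radius of $W$ exceeds one with probability tending to one, and Jaeger's necessary condition \cite{Jae01} applies.
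\end{proof}

\subsubsection{Nilpotent couplings -- $\gamma>\rho=0$}

For even $N$, let $A$ be a direct sum of blocks $\left(\begin{smallmatrix}0&s\\0&0\end{smallmatrix}\right)$ with $s>0$. Then $A^2=0$ and $\rho=0$. For $f(A)=f_0I+f_1A$ we have $\|f(A)\|_N^2=f_0^2+f_1^2s^2/2$ and $\|Af(A)\|_N^2=f_0^2s^2/2$. Hence $\gamma=\kappa=s/\sqrt2$. By Theorem \ref{thm:sharp}, the threshold for $1$-Lipschitz networks is exactly $s=\sqrt2$. The norm condition gives only $s<1$, and the spectral radius rule would wrongly allow every $s$.

\section{Conclusion}

For a connectivity matrix in generic orientation, the gain that governs forgetting is $\gamma=\max(\rho,\kappa)$. The threshold $L\gamma=1$ is sharp over Lipschitz networks, and $\gamma<1$ gives the exact echo state property for the standard smooth activations. For reciprocal Gaussian and bi-invariant couplings, $\gamma$ is the spectral radius. This closes the gap between the necessary and the sufficient conditions for these ensembles.

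Some questions remain. The networks in Theorem \ref{thm:sharp}(b) do not act entrywise. So when $\kappa>\rho$, we have shown only that $\gamma<1$ is sufficient for a particular activation such as $\tanh$. The proofs give no explicit value for the admissible ratio $m/N$, and they do not treat the critical case $L\gamma=1$. Sparse and other non-invariant connectivities would need a different random dual.

\end{document}
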